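# UNLIMITED PRIVATE RANDOM MIXTURES:

Claude

*Autonomous unpublished manuscript*

# MATCHING BOUNDS ON ADDITIVE NOISE IN HIGH DIMENSION

## ABSTRACT

Stochastic Gradient Descent on Random Mixtures (SGDRM) trains on noisy combinations of about $\ell$ out of $n$ bounded records in $\mathbb R^d$. Its privacy guarantee needs noise that grows with the number of mixtures. We show that noise of fixed variance, drawn from a secret distribution, makes an infinite stream of mixtures $(\epsilon,\delta)$-differentially private. We also prove a lower bound for all additive noise that is independent of the data and the mixing coefficients, however it is correlated over time. For fixed $\epsilon,\delta\in(0,1)$ and $d^{1/2+\Omega(1)}\le n/\ell\le d^{O(1)}$, the bounds match: the optimal variance per coordinate is $\Theta(d/(\ell\log d))$. The construction is information-theoretic.

## 1 INTRODUCTION

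In the data-breach model of Lee et al. (2018), an attacker reads everything given to the training algorithm. Their defense, SGDRM, gives the learner only sparse random combinations of records, with Gaussian noise added. Its two guarantees pull in opposite directions. Convergence comes from letting the number of mixtures $T$ grow at a fixed noise variance, while their privacy theorem asks for a variance of order at least $T/\ell$.

We ask how far better noise can improve that theorem. A bound independent of $T$ may seem impossible, since an attacker who watches forever learns the distribution of a mixture exactly. If the noise is Gaussian with known variance, the attacker can then deconvolve it. Our construction rests on the following observation:

*Cumulants add under convolution, so noise with secret random cumulants can mask every cumulant of the data at once.*

The difficulty is to perturb infinitely many cumulant tensors and still have a probability distribution. We do this with a band-limited density. When $d^{1/2+\Omega(1)}\le n/\ell\le d^{O(1)}$ and the privacy parameters are fixed, the resulting variance is $O(d/(\ell\log d))$.

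Our main lower bound shows that, in this range, no noise independent of the data and coefficients does better for unlimited $T$, up to a constant. We also show that two features of the construction are necessary. Noise that is independent across mixtures needs variance $\Omega(\sqrt T/n)$ for large $T$. For $\ell<n$, uniformly sub-Gaussian noise cannot protect an infinite stream, whatever its variance and correlations.

**Related Work:** Later analyses of private mixing also use independent Gaussian noise whose variance grows with $T$. Lee et al. (2019) and Li et al. (2024) study averages of random subsets. Sheffet (2019) and Lev et al. (2025) study dense Gaussian mixing, the case $\ell=n$, and obtain variance $O(\sqrt T/n)$ in our normalization. Dense Gaussian mixtures depend only on the second moments of the data, which can be masked once (Dwork et al., 2014; Sheffet, 2019). Sparse mixtures expose moments of arbitrarily high order.

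Privacy guarantees independent of $T$ are known when the iterates of SGD are hidden (Altschuler & Talwar, 2022), and when samples come from an already privatized model (Wasserman & Zhou, 2010; Pierquin et al., 2026). Here every mixture is visible and is formed from the raw records. Correlated Gaussian noise (Pillutla et al., 2025) falls under our impossibility result for light tails.

We borrow several ideas. Randomizing a parameter of the noise appears in Mohammady et al. (2020), and masking a function by a Gaussian process in Hall et al. (2013). Changing cumulants by a differential operator is the classical Gram–Charlier expansion. The lower bound combines reconstruction in the style of Dinur & Nissim (2003) with Maurey's sampling argument (Pisier, 1981). Complex zeros are used for blind deconvolution by Lane & Bates (1987).

## 2 PROBLEM FORMULATION AND SECRET NOISE

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm; $\hat\nu(a)=\int e^{i\langle a,x\rangle}d\nu(x)$ is the characteristic function of $\nu$; $P(\partial)$ is the differential operator associated with a polynomial $P$; $\log$ is natural; entropy is measured in bits.

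A dataset is a matrix $Z=[X;Y]=[z_1\cdots z_n]\in\mathbb R^{d\times n}$ of features and labels, with $\|z_i\|\le1$. (Bounding features and labels separately, as Lee et al. do, changes the optimal variance by at most a factor of two.) Adjacent datasets differ in one column. For a mixture width $1\le\ell\le n$, put $p=\ell/n$. The owner publishes
$$Z'_t=[X'_t;Y'_t]=ZC_t+N_t,\qquad C_{t,i}\overset{\text{i.i.d.}}{\sim}\mathrm{Bern}(p)\cdot N(0,1/\ell).$$

The noise sequence $(N_t)$ may have any joint law, provided that it is independent of the coefficients and does not depend on $Z$. Its **level** is $\frac1{dT}\sum_{t\le T}\mathbb E\|N_t\|^2$. Let $\sigma_T^2$ be the infimum of the levels for which $(Z'_t)_{t\le T}$ is $(\epsilon,\delta)$-differentially private. We study
$$\sigma_\infty^2=\sup_T\sigma_T^2 .$$

The characteristic function of one coefficient, and the Taylor series of its logarithm, are
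$$\chi(s)=1-p+pe^{-s^2/(2\ell)},\qquad \psi(s)=\log\chi(s)=\sum_{k\ge1}\psi_ks^{2k}.$$
For $\epsilon,\delta\in(0,1)$, define
$$\mu=\frac{\epsilon}{2\sqrt{\log(3/\delta)}},\qquad L=d+\lceil\log_2(8/\delta)\rceil,\qquad r^2=\frac{\ell}{4d}\log\Big(1+\frac{\mu}{16p\sqrt L}\Big).$$

We start from a product density $h(x)=\prod_jh_1(x_j)$, constructed in Lemma 1, whose factors satisfy $|h_1^{(m)}|\le r^mh_1$ for every $m$. For a polynomial $P(a)=\sum_\gamma c_\gamma a^\gamma$, let
$$P[\theta]=\sum_\gamma c_\gamma\prod_{j=1}^d\theta_{j,\gamma_j},\qquad \|P\|_*=\max_\theta|P[\theta]|,$$
where $\theta$ ranges over real arrays with $\theta_{j,0}=1$ and $|\theta_{j,m}|\le r^m$. Taking $\theta_{j,m}=h_1^{(m)}(x_j)/h_1(x_j)$, or $\theta_{j,m}=a_j^m$, gives
$$|P(\partial)h|\le\|P\|_*\,h,\qquad |P(a)|\le\|P\|_*\quad\text{on }[-r,r]^d. \tag{1}$$

---

**Algorithm 1** Random Mixtures with Secret Noise

1. Secretly draw tensors $G_k\in(\mathbb R^d)^{\otimes2k}$, $k\ge1$, with i.i.d. $N(0,1)$ entries.
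2. Let $P_J$ be the homogeneous part of degree $2J$ of the formal series
$$\exp\Big(\mu^{-1}\sum_{k\ge1}2^k\psi_k\langle G_k,a^{\otimes2k}\rangle\Big).$$
3. If $\|P_J\|_*\le2^{-J-1}$ for all $J\ge1$, set $\nu=h+\sum_{J\ge1}(-1)^JP_J(\partial)h$. Otherwise set $\nu=h$.
4. For $t=1,2,\dots$, draw $N_t$ independently from the density $\nu$ and publish $ZC_t+N_t$.

---

Thm. 1 and Thm. 2 are the upper and lower bounds. Thm. 3 treats learning, and Thm. 4 rules out simpler noise. The proofs are in the appendices. Throughout,
$$\beta=\frac{2(1-\delta)}{1+e^\epsilon}.$$

**Theorem 1** (Privacy of the infinite stream). *For all $n,d$, all $1\le\ell\le n$ and all $\epsilon,\delta\in(0,1)$, the entire output of Algorithm 1 is $(\epsilon,\delta)$-differentially private. Its noise has mean zero and $\mathbb E\|N_t\|^2\le\frac32\sigma^2d$, where*
$$\sigma^2=\frac{K_0\,d}{\ell\,\log\big(1+\frac{n\mu}{16\ell\sqrt L}\big)} \tag{2}$$
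*is the variance of $h_1$ and $K_0$ is a universal constant.*

**Theorem 2** (Lower bound for arbitrary noise). *Fix $\epsilon\ge0$, $\delta\in[0,1)$ and $\kappa\ge1$. If $d$ is sufficiently large and $2\sqrt d\le n/\ell\le d^\kappa$, then*
$$\sigma_\infty^2\ge c_\kappa\,\beta\,\frac{d}{\ell\log d},$$
*where $c_\kappa>0$ depends only on $\kappa$.*

**Corollary 1** (Optimal noise). *Fix $\epsilon\in(0,1)$, $\kappa'>1/2$ and $\kappa\ge\max\{1,\kappa'\}$. As $d\to\infty$, uniformly over $d^{\kappa'}\le n/\ell\le d^\kappa$ and $d^{-\kappa}\le\delta\le1/2$,*
$$\sigma_\infty^2=\Theta\Big(\frac d{\ell\log d}\Big).$$

Indeed, the logarithm in (2) is then $\Omega(\log d)$, and Thm. 2 applies with $\delta=1/2$.

The learner does not need the secret. The bias correction of Lee et al. still works, up to an error floor.

**Theorem 3** (Least squares). *Let $\mathcal J(W)=\frac1{2n}\|WX-Y\|^2$. Assume that $XX^\top/n\succeq\lambda I$ with $\lambda>0$, and that the minimizer $W^\star$ lies in the ball $\|W\|^2\le M$. On the output of Algorithm 1, start in this ball and iterate*
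$$W_{t+1}=\mathrm{Proj}\Big(W_t-\frac{2V_t}{\lambda(t+1)}\Big),\qquad V_t=(W_tX'_t-Y'_t)X_t'^\top-\sigma^2W_t,$$
*where $\mathrm{Proj}$ is the projection onto the ball. Then, for every $T\ge1$,*
$$\mathbb E[\mathcal J(W_{T+1})-\mathcal J(W^\star)]=O\left(\frac{1+M}{\lambda^2}\Big(\frac{(1+\sigma^2d)^2}{T}+\frac{d^2\log(3/\delta)}{n^2\epsilon^2}\Big)\right).$$

**Theorem 4** (Independent or light-tailed noise). *Let $\epsilon\ge0$ and $\delta\in[0,1)$.*

*(a) If $N_1,\dots,N_T$ are independent, have level $\sigma^2$, and give $(\epsilon,\delta)$-differential privacy, then*
$$\max\{\sigma^2,1/\ell\}\ge\frac{\sqrt T}{17\,n\sqrt{\log(2/\beta)}}.$$

*(b) Let $\ell<n$ and $b_*=\operatorname{Re}\sqrt{2\ell\,(\log(n/\ell-1)+i\pi)}$, using the principal square root. If $\sup_t\mathbb Ee^{b\|N_t\|}<\infty$ for some $b>b_*$, then the infinite stream is not $(\epsilon,\delta)$-differentially private.*

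## 3 COMPARISON OF NOISE LEVELS

Table 1 collects the bounds. Three limitations remain. We give no efficient sampler for $\nu$. We determine the order of $\sup_T\sigma_T^2$, but not that of $\sigma_T^2$ for each $T$. Finally, our bounds separate secret noise from independent noise only for long streams: in the range of Corollary 1, for $T\gg(nd/(\ell\log d))^2$.

Table 1: Noise level for fixed $\epsilon,\delta\in(0,1)$.

| Noise | Range | Level | Source |
|---|---|---|---|
| Independent Gaussian | $\delta<1.46\ell/n$ | $\tilde O(T/\ell)$ suffices | Lee et al. (2018) |
| Independent Gaussian | $\ell=n$ | $O(\sqrt T/n)$ suffices | Sheffet (2019); Lev et al. (2025) |
| Independent, any law | $T\gg(n/\ell)^2$ | $\Omega(\sqrt T/n)$ needed | Thm. 4(a) |
| Correlated, uniformly sub-Gaussian | $\ell<n$, $T=\infty$ | None suffices | Thm. 4(b) |
| Any joint law | Unlimited $T$, $d^{\kappa'}\le n/\ell\le d^\kappa$, $\kappa'>1/2$ | $\Theta(d/(\ell\log d))$ is optimal | Corollary 1 |

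## A PROOF OF THEOREM 1

**Lemma 1.** *There is a universal constant $K_0$ with the following property. For every $r>0$, some positive even density $h_1$ has variance $K_0/(4r^2)$, fourth moment $O(r^{-4})$, characteristic function supported in $[-r,r]$, and $|h_1^{(m)}|\le r^mh_1$ for all $m$.*

*Proof.* Let
$$\phi(x)=\frac{x-\sin x}{x^3}=\frac12\int_0^1(1-t)^2\cos(tx)\,dt .$$
This function is positive and continuous, and $x^2\phi(x)\to1$ as $|x|\to\infty$. Thus $\phi(x)=\Theta(1/(1+x^2))$. Its Fourier transform is supported in $[-1,1]$.

For $m\ge1$, the function $t^m(1-t)^2$ vanishes at $0$ and $1$, and its first two derivatives are $O(m^2)$ on $[0,1]$. Integrating by parts twice when $|x|\ge1$ gives
$$|\phi^{(m)}(x)|\le\frac12\Big|\int_0^1t^m(1-t)^2e^{itx}dt\Big|=O\Big(\frac{m^2}{1+x^2}\Big).$$
So $|\phi^{(m)}|\le B^m\phi$ for a universal $B\ge1$. By Leibniz's rule, $|(\phi^4)^{(m)}|\le(4B)^m\phi^4$. The function $\phi^4$ decays like $x^{-8}$ and has Fourier support in $[-4,4]$. Take $h_1(x)\propto\phi^4(rx/(4B))$. ∎

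**Lemma 2.** *The test in line 3 of Algorithm 1 fails with probability at most $\delta/8$.*

*Proof.* Put $v_k=\mu^{-1}|\psi_k|(8r^2d)^k$. Replacing all Taylor coefficients in the composition $\log(1+p(e^{-s^2/(2\ell)}-1))$ by their absolute values gives
$$v:=\sum_kv_k\le-\frac1\mu\log\Big(1-p(e^{4r^2d/\ell}-1)\Big)=-\frac1\mu\log\Big(1-\frac\mu{16\sqrt L}\Big)\le\frac1{8\sqrt L}.$$

Fix $J$ and let $q=2JL$. The quantity $P_J[\theta]$ is affine in each $\theta_{j,m}$ with $1\le m\le2J$. Its largest absolute value is therefore attained at one of the $2^{2Jd}$ vertices $\theta_{j,m}=\pm r^m$.

By the symmetry of $G_k$, we may replace $\psi_k$ by $|\psi_k|$. Each coefficient of $P_J$ is then a polynomial with nonnegative coefficients in independent standard Gaussians. Every monomial in these Gaussians has nonnegative mean. Expanding the $q$-th power therefore shows that, at every vertex,
$$\mathbb E\,P_J[\theta]^q\le\mathbb E\,P_J(r\mathbf 1)^q,\qquad\mathbf 1=(1,\dots,1).$$

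At $a=2r\mathbf 1$, the $k$-th term of the exponent in line 2 is $v_kg_k$, where the $g_k$ are standard Gaussians. By homogeneity and convexity,
$$4^J|P_J(r\mathbf 1)|\le e^{\sum_kv_k|g_k|}-1\le\sum_k\frac{v_k}v\big(e^{v|g_k|}-1\big).$$
Write $\|\cdot\|_q$ for the $L^q$ norm. Minkowski's inequality, the bound $e^x-1\le xe^x$, and Cauchy–Schwarz give
$$4^J\|P_J(r\mathbf 1)\|_q\le v\,\|g_1\|_{2q}\,\|e^{v|g_1|}\|_{2q}\le2v\sqrt q\,e^{qv^2}\le\tfrac14\sqrt{2J}\,e^{J/32}\le2^{J-2}.$$
By Markov's inequality, each vertex has $|P_J[\theta]|>2^{-J-1}$ with probability at most $2^{-q}$. The total failure probability is at most
$$\sum_{J\ge1}2^{2J(d-L)}\le\sum_{J\ge1}(\delta/8)^{2J}\le\delta/8.\qquad∎$$

**The noise is a density.** Suppose that the test passes. By (1), the series for $\nu$ converges and $h/2\le\nu\le3h/2$. Derivatives of $h$ integrate to zero, so $\int\nu=1$. Also, $\nu$ is even. The moment claims now follow from Lemma 1, and they hold as well when $\nu=h$.

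**A private statistic.** Define $A=(A_k)_{k\ge1}$ by
$$A_k=\sum_iz_i^{\otimes2k}+2^kG_k/\mu .$$
For records $z,z'$ we have $\|z^{\otimes2k}-z'^{\otimes2k}\|^2\le2$, since $\langle z,z'\rangle^{2k}\ge0$. Thus $(2^{-k}A_k)_k$ adds $N(0,\mu^{-2})$ noise to each entry of a statistic with squared sensitivity at most $2\sum_k4^{-k}<1$.

For $\epsilon<1$ and sensitivity at most one, Gaussian noise with standard deviation above $\sqrt{2\log(1.25/\delta')}/\epsilon$ gives $(\epsilon,\delta')$-privacy (Dwork & Roth, 2014, Thm. A.1). So every finite initial segment of $A$ is $(\epsilon,\delta/2)$-private. The same holds for $A$, because cylinder events approximate every event under any two given laws.

**The stream reveals only $A$.** Condition on tensors $G$ that pass the test. The mixtures are then i.i.d., with characteristic function zero outside $[-r,r]^d$. Inside this cube it equals
$$\hat h(a)\Big(\sum_{J\ge0}P_J(a)\Big)\prod_i\chi(\langle a,z_i\rangle)=\hat h(a)\sum_{J\ge0}P^A_J(a), \tag{3}$$
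where $P_J^A$ is the degree-$2J$ part of $\exp(\sum_k\psi_k\langle A_k,a^{\otimes2k}\rangle)$. To justify (3), note that $\sum_JP_J(a)$ converges absolutely by (1), and that the product over $i$ is entire. Their Cauchy product therefore converges, and its terms are found by adding the formal exponents.

The right side of (3) depends only on $A$. Consider the post-processing of $A$ that outputs an i.i.d. stream from the law with this characteristic function, if there is one, and outputs zeros otherwise. It is $(\epsilon,\delta/2)$-private. By Lemma 2, on every dataset it is within total variation distance $\delta/8$ of Algorithm 1. Hence Algorithm 1 is private with parameters $\epsilon$ and $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. ∎

## B PROOF OF THEOREM 2

Adding the two privacy inequalities for a test between adjacent datasets shows that its error probabilities sum to at least $\beta$. Equivalently, the output laws are within total variation distance $1-\beta$. Let $\rho_z$ be the law of $C_{1,1}z$. We first reduce arbitrary noise to a random distribution.

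**Lemma 3.** *Suppose that, for every $T$, some noise sequence of length $T$ and level at most $\sigma^2$ gives $(\epsilon,\delta)$-privacy. Then there is a random probability measure $\nu$ such that:*

1. *$\mathbb E\int\|x\|^2d\nu\le\sigma^2d$.*
2. *For every $\|z\|\le1$, the laws of the random measures $\nu$ and $\nu*\rho_z$ are within total variation distance $1-\beta$.*

*If $\mathbb Ee^{b\|N_t\|}$ is bounded uniformly in $t$ and $T$, then also $\mathbb E\int e^{b\|x\|}d\nu<\infty$.*

*Proof.* Let $\nu_T$ be the empirical measure of the $T$ noise vectors. The probability measures with second moment at most a given constant form a weakly compact set. By Markov's inequality the laws of $\nu_T$ are tight, so a subsequence converges in law to some $\nu$. Lower semicontinuity gives both moment bounds.

Let $\nu_T^z$ be the empirical measure of the mixtures for the dataset $(z,0,\dots,0)$. Given the noise, the integral of a bounded continuous $f$ against $\nu_T^z$ has mean $\int f\,d(\nu_T*\rho_z)$ and variance at most $\|f\|_\infty^2/T$. Applying this to a countable convergence-determining family shows that $\nu_T^z$ converges in law to $\nu*\rho_z$ along the subsequence. The laws of $\nu_T^z$ and $\nu_T^0$ are within distance $1-\beta$, and total variation is lower semicontinuous under weak convergence. ∎

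**Parameters.** Put $c_0=1/2304$ and $K=12\cdot4^{\kappa+2}/c_0^2$, and define
$$m=\lfloor d/2\rfloor,\quad k=\lfloor\tfrac12\log_2d\rfloor,\quad\omega=\frac{Kk^2}{d^2},\quad\tau^2=\ell\omega,\quad R=\Big\lceil\Big(\frac{c_0d}{4k}\Big)^{2k}\Big\rceil.$$
All asymptotics are as $d\to\infty$. In particular, $\log R=\Theta(\log^2d)$. We will derive a contradiction from
$$\sigma_\infty^2<\sigma^2:=\frac{\beta\log d}{4\tau^2d}.$$
Since $k\le\log d$, this proves the theorem with $c_\kappa=1/(4K)$. Take $\nu$ from Lemma 3.

**Step 1: the noise must hide $R$ records.** Independently of $\nu$, draw independent uniform unit vectors $\mathbf z=(z_1,\dots,z_R)$ and fair bits $\xi_1,\dots,\xi_R\in\{0,1\}$. Let
$$\nu^+=\nu*\rho_{\xi_1z_1}*\cdots*\rho_{\xi_Rz_R}.$$
Given $\mathbf z$ and the bits other than $\xi_j$, the measure $\nu^+$ is a fixed function of $\nu*\rho_{\xi_jz_j}$. By Lemma 3, any guess of $\xi_j$ from this information errs with probability at least $\beta/2$. This argument does not require $R\le n$.

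The binary entropy of $x$ is at least $2\min\{x,1-x\}$. The chain rule thus gives
$$H(\xi\mid\nu^+,\mathbf z)\ge\sum_jH(\xi_j\mid\nu^+,\mathbf z,\xi_{-j})\ge\beta R. \tag{4}$$

**Step 2: small noise has a short description.** Let $\Sigma=\int xx^\top d\nu$, and let $\mathcal E$ be the event $\tau^2\operatorname{tr}\Sigma\le\frac12\log d$. By Markov's inequality, $\Pr(\mathcal E^c)\le\beta/2$. Assume $\mathcal E$ for the moment.

The $m$ smallest eigenvalues of $\Sigma$ are at most $2\operatorname{tr}\Sigma/d$. Fix a $d^{-1/2}$-net, in operator norm, of the $d\times m$ matrices with orthonormal columns. It can be taken of size $e^{O(d^2\log d)}$. Approximating the corresponding eigenvectors gives a matrix $U$ in the net with
$$\tau\|\Sigma^{1/2}U\|_{\rm op}\le(1+\sqrt2)\,\tau\sqrt{\operatorname{tr}\Sigma/d}\le\sqrt{3\log d/d}.$$

Let $f(g)=\hat\nu(\tau Ug)$, the characteristic function of $y=\tau U^\top x$ for $x\sim\nu$. All $L^2$ norms below refer to $g\sim N(0,I_m)$. The function $f$ is $\sqrt{3\log d/d}$-Lipschitz, and Jensen's inequality gives
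$$\mathbb E_g\operatorname{Re}f(g)=\mathbb E_ye^{-\|y\|^2/2}\ge d^{-1/4}.$$
Put $\eta=\frac12d^{-1/4}$ and $\mathcal B=\{g:|f(g)|<\eta\}$. A $1$-Lipschitz function of a standard Gaussian vector falls $s$ below its mean with probability at most $e^{-s^2/2}$. Hence
$$\Pr\nolimits_g(\mathcal B)\le\exp\big(-\sqrt d/(24\log d)\big). \tag{5}$$

Let $Q=\lceil R/d^2\rceil$. Set $\tilde y=0$ if $\|y\|^2>Q\log d$, which has probability at most $1/(2Q)$. Otherwise let $\tilde y$ be a nearest point to $y$ in $(dQ)^{-1/2}\mathbb Z^m$. Since
$$\|e^{i\langle g,y\rangle}-e^{i\langle g,\tilde y\rangle}\|_{L^2}\le\min\{2,\|y-\tilde y\|\},$$
the characteristic function of $\tilde y$ is within $2Q^{-1/2}$ of $f$. The empirical characteristic function of $Q$ independent copies of $\tilde y$ has mean squared $L^2$ error at most $1/Q$. So some realization $\tilde f$ of it satisfies
$$\|\tilde f-f\|_{L^2}\le3Q^{-1/2}. \tag{6}$$

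Define a **hint** $\mathsf H$, equal to $(U,\tilde f)$ on $\mathcal E$ and to a blank symbol otherwise. Choosing the first valid pair in a fixed order makes $\mathsf H$ a function of $\nu$. The possible values of $\tilde y$ lie in a fixed set of size $e^{O(d\log^2d)}$, so
$$H(\mathsf H)=O(d^2\log d+Qd\log^2d)=o(R). \tag{7}$$

**Step 3: the hint removes the noise.** Still on $\mathcal E$, put $w_j=U^\top z_j$. Then
$$|\widehat{\nu^+}(\tau Ug)|=|f(g)|\,e^{\Psi(g)},\qquad\Psi(g)=\sum_j\xi_j\,\psi(\tau\langle g,w_j\rangle).$$
Since $p\le1/2$, we have $-R\le\Psi\le0$. From $\nu^+$ and $\mathsf H$, compute
$$\tilde\Psi(g)=\log\frac{|\widehat{\nu^+}(\tau Ug)|}{\max\{|\tilde f(g)|,\eta\}},\qquad\text{clipped to }[-2R,2R].$$
Outside $\mathcal B$, both $|f|$ and the denominator lie in $[\eta,1]$, so the clipping is inactive there. Hence $\tilde\Psi=\Psi+e_0+e_1$, where
$$e_0=\mathbf 1_{\mathcal B^c}\log\frac{|f|}{\max\{|\tilde f|,\eta\}},\qquad|e_1|\le3R\,\mathbf 1_{\mathcal B}.$$
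The function $e_0$ depends only on $\nu$, and $|e_0|\le|f-\tilde f|/\eta$. By (5) and (6),
$$\|e_0\|_{L^2}^2\le36d^{5/2}/R,\qquad\|e_1\|_{L^2}^2\le9R^2e^{-\sqrt d/(24\log d)}. \tag{8}$$

**Step 4: the signal of one record.** For $S\subseteq\{1,\dots,m\}$ with $|S|=2k$, write $g^S=\prod_{i\in S}g_i$. These $D=\binom m{2k}$ functions are orthonormal. Therefore
$$\Pi F=(-1)^k\big(\mathbb E_g[F(g)g^S]\big)_S$$
is a contraction from $L^2$ to $\mathbb R^D$. For $\|w\|\le1$, Gaussian integration by parts gives
$$\Pi\big[\psi(\tau\langle\cdot,w\rangle)\big]=\Lambda(\|w\|)\,(w^S)_S,\qquad\Lambda(s)=(-1)^k\tau^{2k}\,\mathbb E\,\psi^{(2k)}(\tau sg_1).$$

Let $\bar p=p/(1-p)\le d^{-1/2}$. We use the identities
$$\psi(x)=\log(1-p)+\sum_{j\ge1}\frac{(-1)^{j-1}\bar p^{\,j}}je^{-jx^2/(2\ell)},\qquad \mathbb Ee^{-b(x+cg_1)^2/2}=\frac{e^{-bx^2/(2+2bc^2)}}{\sqrt{1+bc^2}}.$$
Differentiating term by term $2k$ times at $x=0$ yields
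$$\Lambda(s)=(2k-1)!!\,\omega^k\sum_{j\ge1}(-1)^{j-1}\bar p^{\,j}j^{k-1}(1+j\omega s^2)^{-k-1/2}.$$
In this alternating sum, the ratio of successive absolute values is at most $2^{k-1}\bar p\le1/2$. Since $k\omega\to0$, the first term lies in $[\bar p/2,\bar p]$ for $s\in[0,1]$. Thus
$$\Lambda_0/4\le\Lambda(s)\le\Lambda_0,\qquad\Lambda_0:=\bar p\,(2k-1)!!\,\omega^k. \tag{9}$$

Define $v_j=\Lambda(\|w_j\|)(w_j^S)_S$ and $u_j=(\operatorname{sign}w_j^S)_S$. Given $\nu$, the vector $w_j$ is distributed as the first $m$ coordinates of $\zeta/\|\zeta\|$, where $\zeta\sim N(0,I_d)$. We have $\Pr(|\zeta_1|\ge1/2)>0.6$, and $\|\zeta\|\le2\sqrt d$ with probability $1-o(1)$. So, with probability $1-o(1)$, at least $d/6$ coordinates of $w_j$ have absolute value at least $1/(4\sqrt d)$. Counting the sets $S$ among these coordinates, we then get
$$\langle u_j,v_j\rangle\ge\frac{\Lambda_0}4\Big(\frac d{12k}\Big)^{2k}(16d)^{-k}=\frac{\Lambda_0}4\Big(\frac{c_0d}{k^2}\Big)^k=:\Gamma. \tag{10}$$

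**Step 5: decoding.** Guess $\xi_j=1$ exactly when $\langle u_j,\Pi\tilde\Psi\rangle\ge\Gamma/2$. This rule uses only $\nu^+$, $\mathbf z$ and $\mathsf H$. The score equals $\xi_j\langle u_j,v_j\rangle+\mathrm{err}_j$, where
$$\mathrm{err}_j=\Big\langle u_j,\sum_{i\ne j}\xi_iv_i\Big\rangle+\langle u_j,\Pi e_0\rangle+\langle u_j,\Pi e_1\rangle.$$

Condition on $\xi$ and on a measure $\nu$ satisfying $\mathcal E$. The $w_i$ are independent, and the law of each is invariant under changes of coordinate signs. Consequently $\mathbb Ev_i=0$ and $\mathbb Eu_ju_j^\top=I_D$. Moreover, $\sum_S(w^S)^2\le\|w\|^{4k}/(2k)!$, so $\|v_i\|^2\le\Lambda_0^2/(2k)!$ by (9).

The vector $u_j$ is independent of the other arguments in the first two inner products. For the third we use Cauchy–Schwarz and $\|u_j\|^2=D$. By (8) and $DR^3=e^{O(\log^2d)}$,
$$\mathbb E\,\mathrm{err}_j^2\le3\Big(\frac{R\Lambda_0^2}{(2k)!}+\frac{36d^{5/2}}R+9DR^2e^{-\sqrt d/(24\log d)}\Big)\le\frac{3R\Lambda_0^2}{(2k)!}+\frac{d^3}R .$$

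Both terms are $o(\Gamma^2)$. For the first, $(2k)!\ge(k/2)^{2k}$ gives
$$\frac{R\Lambda_0^2}{(2k)!\,\Gamma^2}\le\frac{16R}{(c_0d/(2k))^{2k}}\le32\cdot4^{-k}.$$
For the second, use $(2k-1)!!\ge(k/3)^k$, $\bar p\ge d^{-\kappa}$ and $4^k\ge d/4$:
$$\sqrt R\,\Gamma\ge\frac{d^{-\kappa}}4\Big(\frac{c_0d}{4k}\cdot\frac{Kk^3}{3d^2}\cdot\frac{c_0d}{k^2}\Big)^k=\frac{d^{-\kappa}}4\,4^{(\kappa+2)k}\ge4^{-\kappa-3}d^2 .$$

By (10) and Chebyshev's inequality, each guess errs with probability $o(1)$ given $\mathcal E$. The hint reveals whether $\mathcal E$ holds, so Fano's inequality gives
$$H(\xi_j\mid\nu^+,\mathbf z,\mathsf H)\le\Pr(\mathcal E^c)+o(1)\le\beta/2+o(1).$$
Together with (7), this yields
$$H(\xi\mid\nu^+,\mathbf z)\le H(\mathsf H)+\sum_jH(\xi_j\mid\nu^+,\mathbf z,\mathsf H)\le(\beta/2+o(1))R,$$
which contradicts (4). ∎

## C PROOF OF THEOREM 3

Given $G$, write the noise covariance as $\sigma^2I+\Delta$. If the test in line 3 fails, then $\Delta=0$. Otherwise, integration by parts shows that only the term $J=1$ changes the second moments of $h$. Since $\psi_1=-1/(2n)$, we get $\Delta=(G_1+G_1^\top)/(n\mu)$. Thus $\mathbb E\|\Delta\|^2\le4d^2/(n\mu)^2$.

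We have $\mathbb EC_tC_t^\top=I/n$. Given $G$ and the past, the mean of $V_t$ is therefore $\nabla\mathcal J(W_t)+B_t$, where $B_t=W_t\Delta_{xx}-\Delta_{yx}$ in block notation. This bias satisfies
$$\mathbb E\|B_t\|^2\le\bar B:=4(1+M)d^2/(n\mu)^2 .$$

Given the support $S$ of $C_t$, the vector $ZC_t$ is centered Gaussian with covariance trace at most $|S|/\ell$. So $\mathbb E\|ZC_t\|^4\le3\,\mathbb E(|S|/\ell)^2\le6$. Lemma 1 and $\nu\le3h/2$ give $\mathbb E\|N_t\|^4=O(\sigma^4d^2)$. Hence $\mathbb E\|V_t\|^2\le\bar V$ for some $\bar V=O((1+M)(1+\sigma^2d)^2)$.

Let $e_t=\mathbb E\|W_t-W^\star\|^2$ and $\alpha_t=2/(\lambda(t+1))$. Projection is nonexpansive, so strong convexity and Young's inequality give
$$e_{t+1}\le(1-\alpha_t\lambda)e_t+\alpha_t\bar B/\lambda+\alpha_t^2\bar V .$$
With $e'_t=e_t-\bar B/\lambda^2$, this implies
$$t(t+1)e'_{t+1}\le(t-1)t\,e'_t+4\bar V/\lambda^2.$$
Summing over $t$ gives $e_{T+1}\le\bar B/\lambda^2+4\bar V/(\lambda^2(T+1))$. Since $XX^\top/n\preceq I$, the expected optimality gap is at most $e_{T+1}/2$. ∎

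## D PROOF OF THEOREM 4

**(a)** Choose a coordinate $j$ with $\frac1T\sum_t\mathbb EN_{t,j}^2\le\sigma^2$, and let $s^{-2}=\max\{\sigma^2,1/\ell\}$. Consider the statistic $\frac1T\sum_t\cos(sZ'_{t,j})$.

On the zero dataset, its mean is at least $1-s^2\sigma^2/2\ge1/2$. Replacing one record by the $j$-th basis vector multiplies the mean by $\chi(s)$. The two means therefore differ by at least
$$\tfrac12p\big(1-e^{-s^2/(2\ell)}\big)\ge s^2/(6n).$$
The summands are independent. By Hoeffding's inequality, the test that thresholds at the midpoint has each error probability at most $\exp(-Ts^4/(288n^2))$. The two errors sum to at least $\beta$, so $Ts^4\le288n^2\log(2/\beta)$, which implies the claim.

**(b)** Suppose that the stream is private, and take $\nu$ from Lemma 3. Almost surely,
$$f_\nu(s)=\int e^{isx_1}d\nu(x)$$
is analytic on $|\operatorname{Im}s|<b$ and equals $1$ at the origin. It therefore has only countably many zeros.

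The point $s_0=i\sqrt{2\ell(\log(n/\ell-1)+i\pi)}$ satisfies $\chi(s_0)=0$ and $\operatorname{Im}s_0=b_*$. By Fubini's theorem, there is a deterministic $c\in(b_*/b,1)$ such that $f_\nu(s_0/c)\ne0$ almost surely. For $z=(c,0,\dots,0)$, however,
$$f_{\nu*\rho_z}(s_0/c)=f_\nu(s_0/c)\,\chi(s_0)=0 .$$
Thus $\nu$ and $\nu*\rho_z$ can be distinguished without error. This contradicts Lemma 3, since $\beta>0$. ∎
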